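# The Type I regret of Bayesian logistic revision with a Markov prior: a small-shift eigenvalue formula and a phase transition at three parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Objective: MarBLR, introduced by Feng et al., revises a risk model online. Under its prior, the $d$ logistic coefficients shift with probability $\alpha$ per step, by a Gaussian increment of scale $\delta$. The published bound on its Type I regret, the average excess loss over the locked model, grows like $d\alpha\log T$ with the horizon $T$. We determine how far this bound can be lowered.

Materials and Methods: We study exact posterior inference with one observation per step, features in a compact set that spans $\mathbb R^d$, and hyperparameters held fixed as $T$ grows. We consider worst-case streams, and IID streams with nondegenerate features on which the locked model is correct.

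Results: As $\delta\to0$, uniformly in $\alpha$, the long-run worst-case Type I regret is asymptotic to the bottom of the spectrum of an explicit operator, maximized over feature distributions. Its order is $\min\{\alpha,\delta\sqrt\alpha\}$, and the IID streams force the same order. If $d\ge3$ and $\alpha$ is small enough given $\delta$, the worst-case and expected IID cumulative regrets both equal $(T-1)\log\frac1{1-\alpha}+\frac d2\log T+O(1)$. For worst-case streams we locate the threshold for this identity sharply as $\delta\to0$. If $d\le2$, the regret is smaller by a term linear in $T$, for all $\alpha\in(0,1)$ and $\delta>0$.

Discussion: The transition also governs false shifts. On the IID streams, the expected posterior number of shifts stays bounded if $d\ge3$ and $\alpha$ is small enough given $\delta$. It grows linearly if $d\le2$.

Conclusions: The factor $\log T$ can be removed from the Type I regret bound. For small $\delta$, the constant that replaces it cannot be improved to first order.

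## BACKGROUND

A deployed risk model can be kept current by passing its score through a logistic regression whose coefficients are learned online. Feng et al. [1] proposed to judge the safety of such a reviser by its Type I regret, the average loss incurred beyond that of the locked model. For Bayesian logistic regression (BLR), this regret vanishes at rate $(d/T)\log T$ [1–3]. For MarBLR, whose prior lets the coefficients shift, their bound has a further term of order $d\alpha\log(1+\delta^2T/d)$. That term eventually exceeds every non-inferiority margin. Because the bound is used to select the prior, it matters how much of it is real.

Two established arguments give better long-run upper bounds. The first keeps only the prior paths that never shift, at a cost of $\log\frac1{1-\alpha}$ per step. This is the usual analysis of Fixed Share [4], and the same charge appears in the Type II bound of [1]. The second is the log-determinant bound for Gaussian process priors [5], which covers $\alpha=1$ and can be applied conditionally on the shift times. Worst-case upper bounds are also available for the Kalman filter [6].

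For finitely many experts with unrestricted losses, the worst-case regret of Fixed Share is known exactly [7]. There the adversary can give all competitors but one an infinite loss. Logistic models allow no such step: nearby coefficients have nearly equal losses, and paths with many small shifts share the credit with the constant path. To our knowledge, the size of this effect has not been determined.

Our tools come from mathematical physics. They are the variational description of principal eigenvalues [8], the localization formula and the Birman–Schwinger principle [9,10], and the fractional moment method with coarse graining [11,12]. The special role of dimensions one and two is classical for weakly coupled Schrödinger operators [13] and for pinning models [14]. Depinning transitions have also been studied in a different Bayesian tracking problem, by renormalization and simulation [15].

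## OBJECTIVE

We seek matching upper and lower bounds on the Type I regret of MarBLR. We also ask whether the lower bounds require adversarial data, or persist when the locked model is correct and nothing ever changes.

## MATERIALS AND METHODS

**The Reviser and Its Regret**

At time $t$ the reviser sees features $z_t\in\mathcal Z$, predicts, and observes $y_t\in\{0,1\}$. The set $\mathcal Z\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. One coordinate may be an intercept. The model is $\Pr(y=1\mid z;\theta)=\sigma(z^\top\theta)$, where $\sigma$ is the logistic function. The locked model predicts $p_z=\sigma(z^\top\theta_{\rm init})$.

The MarBLR prior $p_0$ is
$$\theta_1\sim N(\theta_{\rm init},\Sigma_{\rm init}),\qquad \theta_t=\theta_{t-1}+W_t\beta_t,$$
with independent $W_t\sim{\rm Bernoulli}(\alpha)$ and $\beta_t\sim N(0,\delta^2\Sigma_{\rm init})$. Here $\alpha\in(0,1]$, $\delta>0$ and $\Sigma_{\rm init}\succ0$. Predictions are exact posterior predictive probabilities, as in the theorems of [1].

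Let ${\rm Reg}_T=L_{\rm MarBLR}-L_{\rm locked}$ be the difference in cumulative negative log-likelihood, so that Type I regret is $({\rm Reg}_T/T)_+$. Let ${\rm Reg}^*_T$ be the supremum of ${\rm Reg}_T$ over all streams, and put
$$\rho^-=\liminf_{T\to\infty}{\rm Reg}_T^*/T,\qquad \rho^+=\limsup_{T\to\infty}{\rm Reg}_T^*/T .$$
For $\alpha<1$, keeping only the constant paths gives the *no-shift bound*
$${\rm Reg}^*_T\le B_T+O(1),\qquad B_T=(T-1)\log\frac1{1-\alpha}+\frac d2\log T. \tag{1}$$

A *null stream* consists of IID pairs $(z_t,y_t)$ with $z_t\in\mathcal Z$, $\mathbb E z_tz_t^\top\succ0$ and $y_t\mid z_t\sim{\rm Bernoulli}(p_{z_t})$.

**An Eigenvalue Problem**

Let $\mathcal J$ be the convex hull of the standardized information matrices
$$J_z=p_z(1-p_z)\,\Sigma_{\rm init}^{1/2}zz^\top\Sigma_{\rm init}^{1/2},\qquad z\in\mathcal Z,$$
and let $V_J(\phi)=\frac12\phi^\top J\phi$. Write $G_s$ both for the $N(0,s^2I)$ density and for convolution with it on $L^2(\mathbb R^d)$. Define
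$$\lambda(\alpha,\delta,J)=\inf_{\|\psi\|=1}\big\langle\psi,\,[\alpha(1-G_\delta)+V_J]\,\psi\big\rangle,\qquad 
g_c(J)=\inf_{\psi\ne0}\frac{\langle\psi,V_J\psi\rangle}{\langle\psi,G_1\psi\rangle}. \tag{2}$$
The infima are over *test functions*, meaning bounded real functions with compact support. The first term in $\lambda$ is the cost of holding the prior path near the locked model. The second is the loss caused by the remaining distance.

Both quantities in (2) are upper semicontinuous in $J$, so we may set
$$\lambda(\alpha,\delta)=\max_{J\in\mathcal J}\lambda(\alpha,\delta,J),\qquad g_c=\max_{J\in\mathcal J}g_c(J).$$

## RESULTS

**Theoretical Results**

Table 1 summarizes the findings. The Appendix contains the formal statements and proofs.

*Table 1. Regret of MarBLR. The horizon grows with $(\alpha,\delta)$ fixed. Constants may depend on $\mathcal Z$, $\theta_{\rm init}$, $\Sigma_{\rm init}$ and the law of the null stream. The $O(1)$ terms may also depend on $(\alpha,\delta)$.*

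| Regime | Worst-case streams | Null streams, in expectation |
|---|---|---|
| Any $d$ and $\alpha$; $\delta\to0$ | $\rho^\pm=(1+o(1))\lambda(\alpha,\delta)$ | Long-run rate of order $\min\{\alpha,\delta\sqrt\alpha\}$ |
| $d\ge3$; $\alpha\le g\delta^2$; $\delta$ small | $B_T+O(1)$, for any fixed $g<g_c$ | $B_T+O(1)$, for small enough $g$ |
| $d\ge3$; $g\delta^2\le\alpha<1$ with fixed $g>g_c$; $\delta$ small | At most $B_T-\Omega(T)$ | At most $B_T-\Omega(T)$ |
| $d\le2$; any $\alpha<1$ and $\delta$ | At most $B_T-\Omega(T)$ | At most $B_T-\Omega(T)$ |

*The long-run regret.* Theorem 5 identifies $\lambda(\alpha,\delta)$ as the best possible Type I guarantee, to first order as $\delta\to0$. This quantity has order $\min\{\alpha,\delta\sqrt\alpha\}$ and satisfies
$$\lambda(\alpha,\delta)\le\min\Big\{\alpha,\ \tfrac12\delta\sqrt\alpha\,\max_{J\in\mathcal J}\operatorname{Tr}J^{1/2}\Big\}.$$
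The proof in [1] compares the posterior with a random walk, whose spread grows with time. We compare it with a stationary chain that stays near the locked model. The matching lower bound uses streams whose event counts track the locked model's predictions to within a constant.

*The phase transition.* The critical value $g_c$ is positive exactly when $d\ge3$. In that case, for small $\delta$, the no-shift bound (1) is exact up to an additive constant below the curve $\alpha\approx g_c\delta^2$. Above the curve it is loose by a linear term (Theorem 6).

The dimension enters for a simple reason. A stretch of length $L$ between two shifts contributes a factor of order $L^{-d/2}$ to the marginal likelihood. These factors are summable in $L$ only for $d\ge3$.

*Data without shifts.* For small $\delta$, adversarial data increase the long-run regret by at most a constant factor relative to a null stream. The division between $d\le2$ and $d\ge3$ also holds on null streams, for every $\delta$ (Theorem 9). It determines whether a sufficiently small fixed $\alpha$ keeps the expected posterior number of shifts bounded (Corollary 10).

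## DISCUSSION

The growth of the published bound with $\log T$ comes from its proof. The failure of Type I regret to vanish is a property of MarBLR itself. For small $\delta$, a long-run non-inferiority margin is met if it exceeds $(1+o(1))\lambda(\alpha,\delta)$, and is violated on some stream if it is below $(1-o(1))\lambda(\alpha,\delta)$. The lower bounds also apply to Type II regret, because the oracle in that definition is at least as good as the locked model.

Two uses of MarBLR in [1] lie on opposite sides of the transition. Recalibration with an intercept and a slope has $d=2$. On a null stream, its posterior then expects a positive density of shifts for every fixed prior. Ensembling two scores has $d=3$, the first dimension in which the no-shift bound can be exact.

The results have several limitations:

- The lower bounds concern MarBLR and do not apply to all revisers. For example, placing prior mass $1/2$ on the locked model caps ${\rm Reg}_T$ at $\log2$.
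- The sharp constant and the sharp threshold are limits as $\delta\to0$, taken after $T\to\infty$. They do not cover hyperparameters tuned to the horizon.
- For null streams, we determine the general rate and the threshold only up to constant factors.
- We do not analyze batched updates, or the approximate filter used in the experiments of [1].

## CONCLUSION

For small prior shifts, the long-run worst-case Type I regret of MarBLR is given by the eigenvalue problem (2). With at least three coefficients and sufficiently rare prior shifts, MarBLR pays the full prior cost of never shifting, even when the locked model is correct.

## REFERENCES

1. Feng J, Gossmann A, Sahiner B, Pirracchio R. Bayesian logistic regression for online recalibration and revision of risk prediction models with performance guarantees. arXiv:2110.06866, 2021.
2. Kakade SM, Ng AY. Online bounds for Bayesian algorithms. *NIPS*, 2004.
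3. Shamir GI. Logistic regression regret: what's the catch? *COLT*, 2020.
4. Herbster M, Warmuth MK. Tracking the best expert. *Mach Learn* 1998;32:151–78.
5. Kakade SM, Seeger MW, Foster DP. Worst-case bounds for Gaussian process models. *NIPS*, 2005.
6. Yasini S, Pelckmans K. Worst-case prediction performance analysis of the Kalman filter. arXiv:1611.02050, 2016.
7. Adamskiy D, Koolen WM, Chernov A, Vovk V. A closer look at adaptive regret. *J Mach Learn Res* 2016;17.
8. Donsker MD, Varadhan SRS. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc Natl Acad Sci USA* 1975;72:780–3.
9. Cycon HL, Froese RG, Kirsch W, Simon B. *Schrödinger Operators.* Springer, 1987.
10. Reed M, Simon B. *Methods of Modern Mathematical Physics IV.* Academic Press, 1978.
11. Derrida B, Giacomin G, Lacoin H, Toninelli FL. Fractional moment bounds and disorder relevance for pinning models. *Commun Math Phys* 2009;287:867–87.
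12. Lacoin H. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Commun Math Phys* 2010;294:471–503.
13. Simon B. The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann Phys* 1976;97:279–88.
14. Giacomin G. *Random Polymer Models.* Imperial College Press, 2007.
15. McCulloch E, Nahum A. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

## Appendix: Type I regret bounds

### A.1 Notation and assumptions

After a linear change of variables we may take $\Sigma_{\rm init}=I$. Put
$$R=\max_{z\in\mathcal Z}\|z\|,\qquad \phi_t=\theta_t-\theta_{\rm init},\qquad \xi_t=W_t\beta_t,\qquad \omega=\frac{\alpha}{1-\alpha}\ \ (\alpha<1).$$
The transition operator of the prior is $P=1-\alpha+\alpha G_\delta$. It is self-adjoint and satisfies $0\preceq P\preceq1$. Positive constants $c,C$ may change from line to line and never depend on $T$.

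Let $r_t=(y_t-p_{z_t})z_t$. Let $D_z(\phi)$ be the KL divergence from the outcome law at $\theta_{\rm init}$ to the law at $\theta_{\rm init}+\phi$, given $z$. The likelihood ratio of observation $t$ against the locked model, and the regret, satisfy
$$\Lambda_t(\phi)=e^{r_t^\top\phi-D_{z_t}(\phi)},\qquad e^{-{\rm Reg}_T}=\mathrm E_{p_0}\prod_{t=1}^T\Lambda_t(\phi_t). \tag{3}$$

The function $D_z$ is convex and $R$-Lipschitz, with Hessian at most $zz^\top/4$. Since $|\sigma''|\le\sigma'$,
$$e^{-|z^\top\phi|}V_{J_z}(\phi)\le D_z(\phi)\le e^{|z^\top\phi|}V_{J_z}(\phi). \tag{4}$$
If $\bar D$ averages $D_z$ over a distribution whose support spans $\mathbb R^d$, then (4) and convexity give
$$\bar D(\phi)\ge c\min\{\|\phi\|^2,\|\phi\|\}. \tag{5}$$

The constant paths contribute at least $(1-\alpha)^{T-1}\det(I+\frac14\sum_tz_tz_t^\top)^{-1/2}$ to (3). This proves (1).

Fix a positive definite $J_0\in\mathcal J$. For $J\in\mathcal J$ and $\eta\in(0,1)$, put $J_\eta=(J+\eta J_0)/(1+\eta)$. Then $J_\eta\in\mathcal J$, $J_\eta\succeq\eta J_0/2$ and $J\preceq(1+\eta)J_\eta$. Directly from (2),
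$$J\preceq(1+\eta)J'\ \Longrightarrow\ \lambda(\alpha,\delta,J)\le(1+\eta)\lambda(\alpha,\delta,J'),\quad g_c(J)\le(1+\eta)g_c(J'). \tag{6}$$

### A.2 Useful Results

**Lemma 1 (The eigenvalue problem).**

(i) We have $\lambda(\alpha,\delta,J)\le\min\{\alpha,\frac12\delta\sqrt\alpha\operatorname{Tr}J^{1/2}\}$ and $\lambda(\alpha,\delta)\ge c\min\{\alpha,\delta\sqrt\alpha\}$, with $c$ independent of $\alpha$ and $\delta$.

(ii) The ratio $\lambda(\alpha,\delta)/\alpha$ is a nonincreasing function of $\alpha/\delta^2$. It equals one if and only if $\alpha/\delta^2\le g_c$.

(iii) If $d\le2$, then $g_c=0$. If $d\ge3$ and $J\succeq\nu I$, then $g_c(J)\ge e\nu(d-2)^2/16$, so $0<g_c<\infty$.

*Proof.* (i) Concentrating $\psi$ near the origin gives the bound $\alpha$. Also $1-G_\delta\preceq-\frac{\delta^2}2\Delta$, and the harmonic oscillator $-\frac{\alpha\delta^2}2\Delta+V_J$ has lowest energy $\frac12\delta\sqrt\alpha\operatorname{Tr}J^{1/2}$.

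For the lower bound, take $J=J_0\succeq\nu I$ with $\nu>0$. Let $f$ be the unitary Fourier transform of $\psi$. The quadratic form in (2) is at least
$$\alpha\int(1-e^{-\delta^2\|k\|^2/2})|f(k)|^2\,dk+\frac\nu2\|\nabla f\|^2 .$$
If at least half the mass of $|f|^2$ lies outside the slab $|k_1|\le b$, the first term is at least $\frac\alpha2(1-e^{-\delta^2b^2/2})$. Otherwise $\frac12\le2b\|\partial_1f\|$, because the marginal density of $k_1$ is at most $\|f\|\|\partial_1f\|$. The second term is then at least $\nu/(32b^2)$. Choose $b^2=\delta^{-2}$ if $\alpha\le\delta^2$, and $b^2=1/(\delta\sqrt\alpha)$ otherwise.

(ii) Rescaling $\phi$ by $\delta$ gives
$$\frac{\lambda(\alpha,\delta,J)}{\alpha}=1+\inf_{\|\psi\|=1}\Big\{\frac{\delta^2}\alpha\langle\psi,V_J\psi\rangle-\langle\psi,G_1\psi\rangle\Big\}.$$
The claim follows from this identity and (i).

(iii) For $d\le2$, let
$$\chi(\phi)=\|\phi\|^{-2}\,\mathbf 1\{\varepsilon\le\|\phi\|\le1\},\qquad S=\int\chi. \tag{7}$$
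Then $\langle\chi,V_J\chi\rangle\le CS$ and $\langle\chi,G_1\chi\rangle\ge cS^2$, while $S\to\infty$ as $\varepsilon\to0$.

For $d\ge3$, combine Hardy's inequality $\|\nabla f\|^2\ge\frac{(d-2)^2}4\int|f|^2/\|k\|^2$ with $\|k\|^{-2}\ge\frac e2e^{-\|k\|^2/2}$. ∎

For $\delta\le1$, part (i) implies
$$\alpha\delta^2\le C\delta\,\lambda(\alpha,\delta),\qquad \lambda(\alpha,\delta)\le C\delta. \tag{8}$$
Errors of order $\alpha\delta^2$ are therefore negligible, uniformly in $\alpha$. The next lemma shows that only the behavior of $V_J$ near the origin matters.

**Lemma 2 (Localization).** Fix $h>0$. Let $\lambda_{\rm cap}$ be the first infimum in (2) with $V_J$ replaced by $U=\min\{V_J,h\}$. Let $\lambda_{\rm loc}$ be the first infimum in (2) restricted to functions that vanish outside $\{V_J\le h\}$. For $\delta\le\delta_0(h)$, all $\alpha$ and all $J\in\mathcal J$,
$$\lambda_{\rm cap}\le\lambda(\alpha,\delta,J)\le\lambda_{\rm loc}\le\lambda_{\rm cap}+C_h\alpha\delta^2 .$$

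*Proof.* Only the last inequality needs proof. Since $\sqrt{V_J}$ is Lipschitz, there is a function $\vartheta:\mathbb R^d\to[0,\pi/2]$ with Lipschitz constant $C/\sqrt h$ that equals $0$ on $\{V_J\le h/4\}$ and $\pi/2$ on $\{V_J\ge h\}$.

Write $\mathcal F(\psi)=\langle\psi,(1-P+U)\psi\rangle$. For a unit $\psi$, put $\psi_1=\psi\cos\vartheta$ and $\psi_2=\psi\sin\vartheta$. Then $\|\psi_1\|^2+\|\psi_2\|^2=1$, and
$$\mathcal F(\psi_1)+\mathcal F(\psi_2)-\mathcal F(\psi)=\alpha\iint G_\delta(\phi-\phi')\,\psi(\phi)\psi(\phi')\,\big[1-\cos(\vartheta(\phi)-\vartheta(\phi'))\big]\le C_h\alpha\delta^2 .$$
So some nonzero $\psi_i$ satisfies $\mathcal F(\psi_i)/\|\psi_i\|^2\le\mathcal F(\psi)+C_h\alpha\delta^2$.

For nearly optimal $\psi$ and small $\delta$, the right side is below $h/4$ by (8). But $\mathcal F(\psi_2)\ge\frac h4\|\psi_2\|^2$. Hence $i=1$, and $\psi_1$ vanishes outside $\{V_J\le h\}$. ∎

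For the upper bounds we use the variational inequality of [1,2] with a stationary comparison process.

**Lemma 3 (Stationary comparator).** Let $\psi\ge0$ be an even test function with $\|\psi\|=1$, and put $a=\langle\psi,P\psi\rangle$. On every stream,
$${\rm Reg}_T\le C_\psi+(T-1)\log\frac1a+\frac1a\sum_{t=1}^T\langle D_{z_t}\psi,P\psi\rangle .$$

*Proof.* The kernel $P(\phi,d\phi')\psi(\phi')/P\psi(\phi)$ is reversible for the density $\pi=\psi\,P\psi/a$. Let $Q$ be the law of the corresponding stationary chain. Jensen's inequality in (3) gives
$${\rm Reg}_T\le{\rm KL}(Q\,\|\,p_0)+\sum_t\int\big(D_{z_t}(\phi)-r_t^\top\phi\big)\pi(\phi)\,d\phi .$$
The linear terms vanish because $\pi$ is even. The initial state contributes a finite amount $C_\psi$ to the KL divergence, because $\pi$ is bounded and compactly supported. By stationarity and Jensen's inequality, each transition contributes
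$$\int\pi\log\frac\psi{P\psi}\le\log\int\frac{\psi^2}a=\log\frac1a .\qquad∎$$

For the lower bounds we use *balanced streams*. Take a list $z_1,\dots,z_m\in\mathcal Z$ that spans $\mathbb R^d$ and repeat it periodically. Choose the outcomes so that, for every $n$, the first $n$ visits to list position $j$ contain exactly $\lfloor np_{z_j}\rfloor$ events. Every sum of consecutive $r_t$ then has norm at most $B=mR$. Write $\bar J$ and $\bar D$ for the averages of $J_z$ and $D_z$ over the list.

**Lemma 4 (Balanced streams).**

(i) For each $\eta\in(0,1)$ there are finitely many lists such that every $J\in\mathcal J$ satisfies $J\preceq(1+\eta)\bar J$ for one of them.

(ii) Let $\delta\le1$ and $N=T-m\ge1$. On a balanced stream there are vectors $b_t$ with $\|b_t\|\le B$ such that
$$e^{-{\rm Reg}_T}\le C\,\mathrm E_{p_0}\exp\Big\{B\|\phi_1\|+\sum_{t=2}^Nb_t^\top\xi_t-\sum_{t=1}^ND_{z_t}(\phi_t)-c\|\phi_N\|\Big\}. \tag{9}$$
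The constants do not depend on $\alpha$ or $\delta$.

*Proof.* (i) The matrices $\bar J$ are dense in $\mathcal J$, and $J\prec(1+\eta)J_\eta$. The relatively open sets $\{J:J\prec(1+\eta)\bar J\}$ therefore cover the compact set $\mathcal J$.

(ii) Put $b_t=\sum_{s=t}^Tr_s$. Summation by parts gives $\sum_{t\le T}r_t^\top\phi_t=b_1^\top\phi_1+\sum_{t=2}^Tb_t^\top\xi_t$. The last $m$ steps contain one full period, so (5) and the Lipschitz property give
$$\sum_{t>N}D_{z_t}(\phi_t)\ge c\|\phi_N\|-C-C\sum_{t>N}\|\xi_t\| .$$
Insert both relations into (3) and integrate out $\xi_{N+1},\dots,\xi_T$. ∎

### A.3 Worst-case Type I regret for MarBLR

We now combine these lemmas.

**Theorem 5 (Sharp Type I regret for small shifts).** For both choices of sign,
$$\lim_{\delta\to0}\ \sup_{0<\alpha\le1}\left|\frac{\rho^\pm}{\lambda(\alpha,\delta)}-1\right|=0 .$$

*Proof.* Fix a small $\eta>0$. The constants $C$ below may depend on $\eta$, but not on $\alpha$ or $\delta$.

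*Upper bound.* Take streams of lengths $T\to\infty$ along which ${\rm Reg}_T/T\to\rho^+$ and $\frac1T\sum_tJ_{z_t}\to J\in\mathcal J$. Put $V=V_{J_\eta}$. Since $J_\eta\succeq\eta J_0/2$, we can choose $h\le\eta^2$, independently of $J$, so that $V(\phi)\le h$ implies $R\|\phi\|\le\eta$.

By Lemma 2, some unit test function $\psi$ that vanishes outside $\{V\le h\}$ has
$$\mathcal E:=(1-a)+\langle\psi,V\psi\rangle\le\lambda(\alpha,\delta)+C\alpha\delta^2,\qquad a=\langle\psi,P\psi\rangle .$$
We may take $\psi$ even and nonnegative. Indeed, replacing it by $\{(\psi(\phi)^2+\psi(-\phi)^2)/2\}^{1/2}$ preserves its norm and $\langle\psi,V\psi\rangle$, and by the Cauchy–Schwarz inequality does not decrease $a$.

Lemma 3 and (4) now give
$$\rho^+\le\log\frac1a+\frac{e^\eta(1+\eta)}a\langle V\psi,P\psi\rangle .$$
Since $(1-P)^2\preceq1-P$,
$$|\langle V\psi,(1-P)\psi\rangle|\le\big\{h\langle\psi,V\psi\rangle(1-a)\big\}^{1/2}\le\eta\mathcal E .$$
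Also $1-a\le\mathcal E\le C\delta$ by (8). Using (8) once more, we obtain $\rho^+\le(1+O(\eta)+C\delta)\lambda(\alpha,\delta)$.

*Lower bound.* By Lemma 4(i) and (6), one of finitely many lists satisfies $\lambda(\alpha,\delta,\bar J)\ge\lambda(\alpha,\delta)/(1+\eta)$. We use its balanced stream.

We first replace the time-varying losses by a single function. Put $h_1=\frac{\eta^2}2\min_zp_z(1-p_z)$ and $U_t=\min\{V_{J_{z_t}},h_1\}$. By (4), and because $D_z$ increases as $z^\top\phi$ moves away from zero, $D_{z_t}\ge(1-\eta)U_t$. The average of $U_t$ over a period is at least
$$U=\min\{V_{\bar J},h_1/m\}.$$

Since $\sqrt{U_t}$ is Lipschitz,
$$U_t(\phi_t)\ge(1-\eta)U_t(\phi_s)-C\|\phi_t-\phi_s\|^2 .$$
Average this over $s=t,\dots,t+m-1$ and sum over $t\le N-m+1$. The $U_t$ are bounded, so the boundary terms are bounded. With $\kappa=(1-\eta)^2$, we get
$$\sum_{t=1}^ND_{z_t}(\phi_t)\ge\kappa\sum_{t=1}^NU(\phi_t)-C\sum_{t=2}^N\|\xi_t\|^2-C .$$

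Insert this into (9) and apply Hölder's inequality with exponents $1/\kappa$ and $q=1/(1-\kappa)$. The increments are independent, and for small $\delta$ a Gaussian integral gives
$$\mathrm E_{p_0}\exp\{q(b_t^\top\xi_t+C\|\xi_t\|^2)\}\le1+C'\alpha\delta^2 .$$
Consequently,
$$e^{-{\rm Reg}_T}\le Ce^{C\alpha\delta^2T}\Big(\mathrm E_{p_0}e^{-\sum_{t\le N}U(\phi_t)-c\|\phi_N\|}\Big)^\kappa\le Ce^{C\alpha\delta^2T}\,\|K\|^{\kappa(N-1)},$$
where $K=e^{-U/2}Pe^{-U/2}$. The last step uses the fact that $G_1$ and $e^{-c\|\cdot\|}$ lie in $L^2$.

It remains to bound $\|K\|$. For a unit $\psi$, put $\chi=e^{-U/2}\psi$. Then $1=\langle\chi,e^U\chi\rangle\ge\langle\chi,(1+U)\chi\rangle$, so
$$1-\langle\psi,K\psi\rangle\ge\langle\chi,(1-P+U)\chi\rangle\ge\lambda_{\rm cap}\|\chi\|^2\ge\lambda_{\rm cap}\langle\psi,K\psi\rangle .$$
As $K\succeq0$, it follows that $\|K\|\le1/(1+\lambda_{\rm cap})$. Therefore
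$$\rho^-\ge\kappa\log(1+\lambda_{\rm cap})-C\alpha\delta^2 .$$
By Lemma 2 and (8), this is at least $(1-O(\eta)-C\delta)\lambda(\alpha,\delta)$. Let $\delta\to0$ and then $\eta\to0$. ∎

### A.4 When the no-shift bound is exact

**Theorem 6 (Phase transition).**

(i) If $d\le2$, then $\rho^+<\log\frac1{1-\alpha}$ for all $\alpha\in(0,1)$ and $\delta>0$.

(ii) If $d\ge3$ and $g>g_c$, there are $c,\delta_0>0$ such that $\rho^+\le(1-c)\alpha$ whenever $\delta\le\delta_0$ and $\alpha\ge g\delta^2$.

(iii) If $d\ge3$ and $g<g_c$, there is $\delta_0>0$ such that ${\rm Reg}^*_T=B_T+O(1)$ whenever $\delta\le\delta_0$ and $\alpha\le g\delta^2$.

*Proof.* (i) Apply Lemma 3 to $\psi=\chi/\|\chi\|$, with $\chi$ from (7). Put $x=\langle\psi,G_\delta\psi\rangle$. Then $a=(1-\alpha)(1+\omega x)$ and $cS^2/\|\chi\|^2\le x\le1$. By concavity, $\log(1+\omega x)\ge x\log(1+\omega)$. Moreover, $D_z\chi\le R^2/8$ and $\int P\chi=S$. Hence
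$$\rho^+\le\log\frac1{1-\alpha}-\frac{cS^2-CS}{\|\chi\|^2},$$
with $c,C$ independent of $\varepsilon$. The last fraction is positive when $\varepsilon$ is small.

(ii) This follows from Theorem 5 and Lemma 1(ii).

(iii) The upper bound is (1). For the lower bound, use Lemma 4(i) and (6) to choose a balanced stream with $g_c(\bar J)>g$. Fix a small $\eta>0$ and put $s^2=\delta^2/(1-\eta)$. The inequality $B\|\xi\|\le\eta\|\xi\|^2/(2\delta^2)+B^2\delta^2/(2\eta)$ gives
$$G_\delta(\xi)e^{B\|\xi\|}\le A\,G_s(\xi),\qquad A=(1-\eta)^{-d/2}e^{B^2\delta^2/(2\eta)} .$$

We expand (9) according to the shift times. On a stretch of length $L$ where the path equals $\phi$, the terms $D_{z_t}$ sum to at least $(L-m)_+\bar D(\phi)$. Let $H=G_{s/\sqrt2}$, so that $H^2=G_s$, and define the operators
$$M_L=H\,e^{-(L-m)_+\bar D}\,H .$$
Put $v=e^{-c\|\cdot\|}$. The two endpoint functions $G_1e^{B\|\cdot\|}$ and $v$ are pointwise at most $C\,Hv$. Therefore
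$$\frac{e^{-{\rm Reg}_T}}{(1-\alpha)^{N-1}}\le C\sum_{k\ge0}(\omega A)^k\sum_{\substack{L_0+\dots+L_k=N\\L_i\ge1}}\langle v,M_{L_0}\cdots M_{L_k}v\rangle . \tag{10}$$

We need two norm estimates. First, by (4) and (5),
$$\sum_{L\ge1}e^{-(L-m)_+\bar D}\le m+\frac1{\bar D}\le C_\eta+\frac{e^\eta}{V_{\bar J}} .$$
After rescaling, the definition of $g_c(\bar J)$ says that $\|H\psi\|^2\le\langle\psi,V_{\bar J}\psi\rangle/(s^2g_c(\bar J))$. Thus $HV_{\bar J}^{-1/2}$ extends to a bounded operator, and $\|HV_{\bar J}^{-1}H\|\le1/(s^2g_c(\bar J))$. For $M=\sum_LM_L$ this gives
$$\omega A\|M\|\le\frac{gA}{1-g\delta^2}\Big(C_\eta\delta^2+\frac{e^\eta}{g_c(\bar J)}\Big)<1,$$
provided that first $\eta$ and then $\delta_0$ are chosen small enough.

Second, $\|M_L\|\le1$ for all $L$. For $L>m$ we also have $\|M_L\|\le\operatorname{Tr}M_L=G_s(0)\int e^{-(L-m)\bar D}$. By (5), it follows that $\|M_L\|\le C_\delta L^{-d/2}$.

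Every term of (10) has some $L_i\ge N/(k+1)$. The kernels of the $M_L$ are nonnegative and nonincreasing in $L$. We may therefore replace that factor by $M_{\lceil N/(k+1)\rceil}$ and sum freely over the other lengths. The right side of (10) is then at most
$$C_\delta N^{-d/2}\sum_{k\ge0}(k+1)^{1+d/2}(\omega A\|M\|)^k=O(N^{-d/2}).$$
Taking logarithms gives ${\rm Reg}_T\ge B_T-O(1)$. ∎

### A.5 Type I regret when the locked model is correct

Fix the law of a null stream and write $\mathbb E$ for expectation over it. In this section $\bar D$ is the average of $D_z$ over its feature distribution. We begin with a lower bound based on testing.

**Lemma 7.** There are $c,\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $\alpha$,
$$\liminf_{T\to\infty}\frac{\mathbb E\,{\rm Reg}_T}T\ge c\min\{\alpha,\delta\sqrt\alpha\}.$$

*Proof.* Let $\mathbb P$ be the null law. Let $\mathbb Q$ have the same feature distribution, with outcomes generated along a path drawn from $p_0$. Then $\mathbb E\,{\rm Reg}_T={\rm KL}(\mathbb P\|\mathbb Q)$ for the first $T$ observations.

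For a large constant $A$, put
$$\ell=\big\lceil\max\{1/\alpha,\ A/(\delta\sqrt\alpha)\}\big\rceil,\qquad s^2=\alpha\delta^2\ell .$$
Then $s\sqrt\ell\ge A$, and $s\le1$ for small $\delta$. Split the times $2,3,\dots$ into blocks of length $2\ell$. Say that a block *rejects* if some partial sum of the $r_t$, counted from its start, has norm above $\Gamma\sqrt\ell$, where $\Gamma^2=640R^2$. By Kolmogorov's maximal inequality, a block rejects with $\mathbb P$-probability at most $1/320$.

Under $\mathbb Q$ and given the path, the $r_t$ are independent with means $\nabla\bar D(\phi_t)$. This gradient is Lipschitz. By (5) and convexity, $\|\nabla\bar D(\phi)\|\ge c\min\{1,\|\phi\|\}$.

Condition on any state at the start of the block. Since $\alpha\ell\ge1$, the Paley–Zygmund inequality shows that the first half of the block contains at least $\alpha\ell/2$ shifts with probability at least $1/8$. Given such shift times, the displacement in the direction of the starting state is Gaussian with variance at least $s^2/2$. (Use any direction if that state is zero.) So the state at the midpoint has norm at least $s/2$ with probability at least $1/40$.

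Let $\varepsilon\le1/2$ be a small constant, and take $\delta$ small enough that $\varepsilon\ell\ge1$. By the maximal inequality, with probability at least $1/2$ the path stays within $2s\sqrt{\varepsilon d}$ of the midpoint state for the next $\lceil\varepsilon\ell\rceil$ steps. When both events occur, the means over these steps sum to a vector of norm at least $c\varepsilon\ell s\ge c\varepsilon A\sqrt\ell$. Choose $A$ so that this exceeds $4\Gamma\sqrt\ell$.

The block then rejects unless a centered partial sum has norm above $\Gamma\sqrt\ell$, which has probability at most $1/320$. Thus, given any past data, the $\mathbb Q$-probability of rejection is at least $1/80-1/320=3/320$. By the chain rule and Pinsker's inequality, each block adds at least $2/160^2$ to the KL divergence. ∎

To obtain the exact regret for $d\ge3$, we bound a fractional moment of
$$Y_T(\omega)=(1-\alpha)^{-(T-1)}e^{-{\rm Reg}_T}.$$
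In this quantity each set of $k$ shift times has weight $\omega^k$.

Fix $\delta_1>0$, let $\delta\le\delta_1$, and now put $\ell=\lceil\delta^{-2}\rceil$. For $T\ge\ell$, divide time into blocks with lengths between $\ell$ and $2\ell$. A block is *quiet* if the path has no shift in it, and *active* otherwise.

For a given pattern of quiet and active blocks, we compute its contribution to $Y_T$ by passing the density $G_1$ through the blocks and integrating. A quiet block multiplies the current function by $\prod_t\Lambda_t(\phi)$. An active block applies the kernel
$$\mathcal K(\phi,\phi')=\sum_{k\ge1}\omega^k\sum_{\tau:\,|\tau|=k}G_{\delta\sqrt k}(\phi'-\phi)\ \mathrm E_\zeta\prod_t\Lambda_t\Big(\phi+\frac{k_t}k(\phi'-\phi)+\zeta_t\Big). \tag{11}$$
Here $\tau$ ranges over the sets of shift times in the block, and $k_t$ counts those up to time $t$. The process $\zeta$ is the corresponding Gaussian bridge, whose law does not depend on $(\phi,\phi')$.

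Let $\gamma=3/4$ and tile $\mathbb R^d$ by cubes $Q$ of side $\delta$. For $f\ge0$, define
$$|f|_1=\sum_Q\Big(\int_Qf\Big)^\gamma,\qquad |f|_\infty=\sum_Q\Big(\delta^d\sup_Qf\Big)^\gamma .$$
Then $(\int f)^\gamma\le|f|_1\le|f|_\infty$.

**Lemma 8.** Suppose that $\delta\le\delta_1$ and $\ell\omega\le1$, and fix $f\ge0$. The following hold with $C$ independent of $\alpha$, $\delta$ and $f$.

(i) Passing $f$ through $j\ge0$ consecutive quiet blocks gives a function $f'$ with $\mathbb E|f'|_1\le C(1+j)^{-\gamma d/2}|f|_\infty$.

(ii) Passing $f$ through one active block gives a function $f'$ with $\mathbb E|f'|_\infty\le C(\ell\omega)^\gamma|f|_1$.

*Proof.* Both parts use a local averaging inequality. Let $F>0$ be a function on $\mathbb R^n$ with $\nabla^2\log F\succeq-bI$. Let $Q$ be a cube of side $s$ and $2Q$ its concentric double. Jensen's inequality on the cube of side $s$ centered at any point of $Q$ gives
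$$\sup_QF\le e^{bns^2/8}s^{-n}\int_{2Q}F . \tag{12}$$

(i) The case $j=0$ is immediate. For two Bernoulli laws, the Cauchy–Schwarz inequality and the usual bound on the Hellinger affinity give
$$\sum_yp(y)^{1/4}p'(y)^{3/4}\le\Big(\sum_y\sqrt{p(y)p'(y)}\Big)^{1/2}\le1-\tfrac14\big(p(1)-p'(1)\big)^2 .$$
The two risks compared in $\Lambda_t(\phi)$ differ by at least $c\min\{1,|z_t^\top\phi|\}$. The features are bounded and nondegenerate, so
$$\mathbb E\Lambda_t(\phi)^\gamma\le e^{-c\min\{1,\|\phi\|^2\}} .$$

Let the quiet blocks have total length $L\ge j\delta^{-2}$, and let $\Lambda$ be the product of their $\Lambda_t$. Subdivide a cube $Q$ into cubes of side $s\in[\frac12L^{-1/2},L^{-1/2}]$. Subadditivity of $x^\gamma$, followed by (12) for $F=\Lambda^\gamma$, gives
$$\mathbb E\Big(\int_Q\Lambda\Big)^\gamma\le Cs^{\gamma d-d}\int_{2Q}e^{-cL\min\{1,\|\phi\|^2\}}\,d\phi\le CL^{-\gamma d/2} .$$
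Multiply by $(\sup_Qf)^\gamma$ and sum over $Q$. The result is at most $C(\delta^2L)^{-\gamma d/2}|f|_\infty$.

(ii) Fix $\tau$ and $\zeta$, and regard the product in (11) as a function of $(\phi,\phi')\in\mathbb R^{2d}$. Its logarithm has Hessian at least $-C\ell I$. Its expectation over the data is one at every point, since it is a likelihood ratio. As $\ell\delta^2\le1+\delta_1^2$, inequality (12) shows that its supremum over any $Q\times Q'$ has expectation at most $C$.

There are at most $(2\ell)^k/k!$ sets $\tau$ of size $k$. Also, for every $Q$,
$$\sum_{Q'}\Big(\delta^d\sup_{Q'-Q}G_{\delta\sqrt k}\Big)^\gamma\le Ck^{d/2} .$$
Jensen's inequality and subadditivity therefore give
$$\sum_{Q'}\mathbb E\Big(\delta^d\sup_{Q\times Q'}\mathcal K\Big)^\gamma\le C\sum_{k\ge1}k^{d/2}\Big(\frac{(2\ell\omega)^k}{k!}\Big)^\gamma\le C(\ell\omega)^\gamma .$$
The claim follows because $\sup_{Q'}f'\le\sum_Q(\int_Qf)\sup_{Q\times Q'}\mathcal K$. ∎

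**Theorem 9 (Type I regret on null streams).**

(i) There are $c,C,\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $\alpha$, every limit point of $\mathbb E\,{\rm Reg}_T/T$ lies between $c\min\{\alpha,\delta\sqrt\alpha\}$ and $C\min\{\alpha,\delta\sqrt\alpha\}$.

(ii) Let $d\ge3$. For every $\delta_1>0$ there is $c_0>0$ such that, whenever $\delta\le\delta_1$ and $\alpha\le c_0\delta^2$,
$$\mathbb E\,{\rm Reg}_T=B_T+O(1).$$

*Proof.* Part (i) combines Lemma 7, Theorem 5 and Lemma 1(i).

For (ii), put $u=\gamma d/2$. Since $d\ge3$, we have $u\ge9/8$, so $S_u=\sum_{j\ge1}j^{-u}$ is finite. Let there be $n$ blocks. A pattern with $k$ active blocks is specified by the lengths $j_0,\dots,j_k\ge0$ of its quiet runs, where $\sum_i(1+j_i)=n+1$.

Distinct blocks contain independent data. Subadditivity over patterns and repeated use of Lemma 8 give, with $\epsilon=C(\ell\omega)^\gamma$,
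$$\mathbb EY_T^\gamma\le C|G_1|_\infty\sum_{k\ge0}\epsilon^k\sum_{j_0,\dots,j_k}\prod_{i=0}^k(1+j_i)^{-u} .$$
In each pattern, some $1+j_i$ is at least $n/(k+1)$. Bounding that factor and summing freely over the others yields
$$\mathbb EY_T^\gamma\le C_\delta\,n^{-u}\sum_{k\ge0}(k+1)^{1+u}(\epsilon S_u)^k .$$

For small $c_0$ we have $\alpha\le1/2$, $\ell\omega\le2c_0(1+\delta_1^2)\le1$ and $\epsilon S_u\le1/2$. Hence $\mathbb EY_T^\gamma=O(T^{-\gamma d/2})$. Jensen's inequality gives $\mathbb E\log Y_T\le-\frac d2\log T+O(1)$, which is the required lower bound on the regret. The upper bound is (1). ∎

**Corollary 10 (False shifts).** On a null stream, let $\hat N_T$ be the posterior mean of $\sum_{t=2}^TW_t$ given the first $T$ observations.

(i) If $d\ge3$, $\delta\le\delta_1$ and $\alpha\le c_0\delta^2/2$, with $c_0$ as in Theorem 9, then $\sup_T\mathbb E\hat N_T<\infty$.

(ii) Let $\alpha<1$. If $d\le2$, or if the conditions of Theorem 6(ii) hold, then $\liminf_T\mathbb E\hat N_T/T>0$.

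*Proof.* The function $Y_T$ is a polynomial in $\omega$ with nonnegative coefficients. So $\log Y_T$ is convex in $\log\omega$, and its derivative with respect to $\log\omega$ is $\hat N_T$.

(i) By convexity, $\hat N_T\log2\le\log Y_T(2\omega)-\log Y_T(\omega)$. The odds $2\omega$ correspond to a shift probability of at most $2\alpha$. By Theorem 9(ii), both terms on the right have expectation $-\frac d2\log T+O(1)$.

(ii) Theorem 6 gives $\rho^+<\log\frac1{1-\alpha}$. So for some $c>0$ and all large $T$, every stream has $\log Y_T(\omega)\ge cT$. Choose $\omega'\in(0,\omega)$ with $\log(1+\omega')\le c/2$. Then
$$\mathbb E\log Y_T(\omega')\le\log\mathbb EY_T(\omega')=(T-1)\log(1+\omega')\le cT/2 .$$
Convexity gives $\mathbb E\hat N_T\ge cT/\{2\log(\omega/\omega')\}$. ∎
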